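# LOCAL MINIMIZATION OF THE EXPECTED RESIDUAL IS PLS-COMPLETE FOR WELL-CONDITIONED STOCHASTIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the expected residual minimization (ERM) formulation, defined by the "min" function, of a stochastic linear complementarity problem with finitely many scenarios and rational data. We prove that finding a local minimizer is PLS-complete. This remains true when the matrix is deterministic, unit triangular and arbitrarily close to the identity, a single entry of the data is random and takes two values, all entries have $O(\log n)$ bits, and any point within distance $n^{-5}$ of a local minimizer is accepted. If the two scenarios may differ in several entries, the distance can be raised to $n^{1/2-\gamma}$ for any fixed $\gamma>0$, whereas distance $10\sqrt n$ is trivial. On the same classes, coming equally close to a Clarke stationary point, or to a stationary point associated with a Chen–Mangasarian smoothing function, is at least as hard as the sink-of-verifiable-line problem. Unless that problem is solvable in polynomial time, the smoothing projected gradient method needs superpolynomial time in the worst case to approach its own accumulation points.

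**Key words.** Stochastic linear complementarity problem; expected residual minimization; local minimizer; smoothing projected gradient method; PLS-completeness

**AMS subject classifications.** 90C33, 90C26, 90C60, 68Q17

## 1. Introduction

The ERM formulation was introduced by Chen and Fukushima [7] to select one decision for a linear complementarity problem (LCP) whose data $M(\omega)\in R^{n\times n}$ and $q(\omega)\in R^n$ depend on a random element $\omega\in\Omega$. With the "min" function it reads

$$\min_{x\in R^n_+} f(x):=E\big[\|\min(x,M(\omega)x+q(\omega))\|^2\big].\tag{1.1}$$

Existence and robustness of its solutions are studied in [7, 8, 10], and its subdifferential in [5]. Convex models based on other residuals are given in [2].

Zhang and Chen [18] proposed the smoothing projected gradient (SPG) method in order to find local minimizers of (1.1). They proved that its accumulation points are stationary points associated with the smoothing function [18, Theorem 2.6]. They also found a simple optimality test. For finite $\Omega$, a point is a local minimizer if and only if none of the feasible directions $\pm e^i$ has a negative directional derivative [18, Corollary 3.9]. On their random problems with a positive definite mean matrix, the method stopped after a few dozen iterations in dimensions up to 1500.

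These facts suggest that local minimizers of (1.1) may be computable in polynomial time, at least for well-conditioned monotone problems. We show that this would imply a polynomial time algorithm for every problem in the class PLS of polynomial local search problems [12].

Fix $\varepsilon\in(0,1/2]$. Let $\mathcal C_\varepsilon$ be the class of instances of (1.1) with the following properties.

- There are two equally likely scenarios.
- $M(\omega)\equiv M$ is unit lower triangular and $\|M-I\|\le\varepsilon$.
- The entries of $M$ and $q(\omega)$ lie in $[-5,5]$ and have a common denominator at most $n^5$.

In this class the LCP of each scenario is strongly monotone and is solved by forward substitution. Every quadratic piece of $f$ has a Hessian with eigenvalues in $[2(1-\varepsilon)^2,2(1+\varepsilon)^2]$. Nevertheless, Theorem 3.6 shows that it is PLS-complete to come within distance $n^{1/2-\gamma}$ of a local minimizer. With only one random entry, the same holds for distance $n^{-5}$. Theorem 3.7 gives the corresponding result for stationary points, by a reduction from the sink-of-verifiable-line problem [1, 4].

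The closest earlier results concern other objective functions. Ahmadi and Zhang [3] proved that approaching a local minimizer of an indefinite quadratic function on a polytope is NP-hard. In that setting even testing local optimality is hard. Fearnley, Goldberg, Hollender and Savani [11] proved that computing a KKT point of a box constrained quadratic program is CLS-complete. Kontogiannis, Panageas and Pollatos [13] proved PLS-completeness for approximate second order stationary points of general smooth constrained problems. Kornowski and Shamir [14] gave oracle lower bounds for approaching stationary points of Lipschitz functions. These results do not cover (1.1), and we know of no earlier hardness result for its local minimizers.

Good conditioning is the main obstacle to a reduction. The classical reductions for local search, such as that of Schäffer and Yannakakis [16], let exponentially small weights switch a variable whose large weights cancel exactly. The simulation available to us in $\mathcal C_\varepsilon$ controls each variable only up to a polynomially small fraction of its largest weight. We therefore pass information from small weights to large ones through a chain of layers, and verify a certificate again in each layer. The simulation of circuits by decreasing weights is standard [16]. Graded weights on the bits of the objective were used by Skopalik and Vöcking [17] to obtain hardness under relative errors in congestion games.

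Section 2 encodes search problems in approximate equilibria of a bilinear function. Section 3 realizes these equilibria by stationary points of (1.1) and proves the main theorems. Section 4 gives consequences for the SPG method and for concave quadratic programs.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e^i$ for the $i$-th unit vector, and $t_+=\max(t,0)$. A rational number is *dyadic* if its denominator is a power of two. Running times refer to the Turing model.

## 2. Register systems and bilinear equilibria

We reduce from two search problems.

**FLIP.** A Boolean circuit $P$ has output bits $P_1,\dots,P_m$, read as an integer with $P_1$ most significant. Find an input $w$ whose value is not increased by changing one bit.

This problem is PLS-complete [12]. We call a search problem PLS-complete if it is equivalent to FLIP under polynomial time reductions.

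**SVL (sink-of-verifiable-line).** We are given circuits $S$ and $U$, a word $w^\circ$, and a positive integer $L<2^m$ in binary. It is promised that, for $1\le i\le L$, we have $U(w,i)=1$ if and only if $w=S^i(w^\circ)$. Find $S^L(w^\circ)$.

SVL has no polynomial time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [4]. For both problems, a proposed answer can be checked in polynomial time.

**Definition 2.1.** *A register system consists of Boolean circuits $\Gamma_j$ (tests) and $C_j$ (proposals), $j=0,\dots,m$. A solution consists of bits $\zeta=(\zeta_0,\dots,\zeta_m)$ and binary words $w=(w_0,\dots,w_m)$ of prescribed lengths such that, with $\zeta_{<j}=(\zeta_0,\dots,\zeta_{j-1})$,*

$$\begin{aligned}\zeta_j=1\ &\Longrightarrow\ \Gamma_j(\zeta_{<j},w_j)=1,\\ \zeta_j=0\ &\Longrightarrow\ w_j=0\ \text{ and }\ \Gamma_j(\zeta_{<j},C_j(\zeta,w))=0.\end{aligned}\tag{2.1}$$

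*The system is unambiguous if $\Gamma_j(\zeta_{<j},\cdot)$ accepts at most one word for every $j$ and $\zeta_{<j}$.*

Thus an occupied register holds a certificate, and a register can be empty only if the word proposed for it fails the test.

**Lemma 2.2.** *From an instance of FLIP or SVL one can construct in polynomial time a register system in every solution of which $\zeta_0=1$ and $w_0$ solves the instance. For SVL the system is unambiguous.*

*Proof.* Let $[\zeta]$ be the integer with binary digits $\zeta_1\cdots\zeta_m$. Let $w^*=w_j$ for the largest $j\ge1$ with $\zeta_j=1$. If there is no such $j$, let $w^*=0$ for FLIP and $w^*=w^\circ$ for SVL. For FLIP, let $S(w)$ be a best word among $w$ and its neighbors. In both cases put
$$C_0=w^*,\qquad C_j=S(w^*)\quad(j\ge1),$$
and let $\Gamma_0$ accept exactly the answers of the instance. It suffices to choose the other tests so that $w^*$ is an answer in every solution. Then (2.1) forces $\zeta_0=1$.

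For FLIP, let $\Gamma_j$ accept $w$ if $P_j(w)=1$ and $P_i(w)\ge\zeta_i$ for $1\le i<j$. In a solution, $P_i(w^*)\ge\zeta_i$ for all $i\ge1$, so $P(w^*)\ge[\zeta]$. If $w^*$ is not an answer, then $P(S(w^*))>[\zeta]$. At the first digit $j$ where these two integers differ, $\zeta_j=0$ and $\Gamma_j$ accepts $S(w^*)$. This contradicts (2.1).

For SVL, let $i_j$ be the integer with the $m$ digits $\zeta_1\cdots\zeta_{j-1}10\cdots0$. Let $\Gamma_j$ accept $w$ if $i_j\le L$ and $U(w,i_j)=1$. The promise makes the system unambiguous. In a solution, $[\zeta]\le L$ and $w^*=S^{[\zeta]}(w^\circ)$. If $[\zeta]<L$, let $j$ be the position of the last zero digit of $[\zeta]$. Then $i_j=[\zeta]+1$, so $\Gamma_j$ accepts $S(w^*)$. This again contradicts (2.1). □

We next put the tests in a local form. Take their gates to have at most two inputs. Append the gate values of $\Gamma_j$ to the word $w_j$, and extend $C_j$ so that it computes these values for its proposal. Then $\Gamma_j$ becomes a conjunction of $\kappa_j$ constraints. Each constraint involves at most three bits of $(\zeta_{<j},w_j)$, including at least one bit of $w_j$. By adding constraints that are always true, we ensure that every bit of $w_j$ occurs in some constraint. Solutions of the new system restrict to solutions of the old one, and unambiguity is preserved.

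A *pattern* $\pi$ is a constraint together with a satisfying assignment of its bits. Its *mismatch* $d_\pi$ is the sum, over these bits $\xi$, of $\xi$ if $\pi$ prescribes $0$ and of $1-\xi$ if $\pi$ prescribes $1$. This is an affine function, nonnegative on the unit cube. A point *matches* $\pi$ if $d_\pi=0$ there.

**Construction 2.1.** We define a polynomial $\Phi(y,s)$ which is affine in $y$ and affine in $s$. It is a sum of terms, each carrying a factor $B^e$. We call $e$ the *order* of the term. The number $B$ is chosen at the end.

*Variables.* Register $j$ has the $s$-variable $\zeta_j$ and layers $t=1,\dots,T_j$. Suppressing $j$, layer $t$ has a vector $w^t$ of $s$-variables of the same length as $w_j$, one more $s$-variable $z^t$, and a $y$-variable $v^t_\pi$ for each pattern of $\Gamma_j$.

*Gates.* Take a circuit with gates $g=1,\dots,G$, in topological order, each of which is a conjunction of literals. Its inputs are the variables $\zeta_j$ and the top words $w^{T_j}$ of all registers. It performs three tasks.

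1. It computes $w_j=\zeta_j\wedge w^{T_j}$ bit by bit. No other gate reads $w^{T_j}$.
2. It computes the proposals $C_j(\zeta,w)$.
3. For each pattern of $\Gamma_j$, it tests whether $(\zeta_{<j},C_j(\zeta,w))$ matches that pattern.

Gate $g$ has variables $y_g$ and $s_g$, and later gates read $s_g$. Let $d_g$ be the mismatch of its literals, and put $e_g=2(G-g)+6$. The gate contributes the two terms

$$B^{e_g+1}y_g\big(\tfrac12-d_g\big)+B^{e_g}s_g\big(y_g-\tfrac12\big).\tag{2.2}$$

Layer $0$ of register $j$ consists of the constant $z^0=1$, the $s$-variables $w^0$ of the gates giving $C_j$, and the $y$-variables $v^0_\pi$ of the gates in the third task.

*Layers.* Put $T_j=2G+6+3(m-j)$. For a fixed register write $T=T_j$, $\kappa=\kappa_j$ and $d^t_\pi=d_\pi(\zeta_{<j},w^t)$. Each layer $t=1,\dots,T$ contributes the four terms

$$\begin{aligned}&-B^{t+5}\sum_\pi v^t_\pi d^t_\pi+B^{t+4}z^t\Big(\sum_\pi v^t_\pi-\kappa+\tfrac12\Big)\\&\qquad+B^{t+2}\sum_\pi v^t_\pi\big(z^{t-1}-\tfrac12-d^{t-1}_\pi\big)-B^t\sum_\pi v^{t-1}_\pi d^t_\pi .\end{aligned}\tag{2.3}$$

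The register also contributes

$$B^{T+3}\zeta_j\Big(\sum_\pi v^T_\pi-\kappa+\tfrac14\Big).\tag{2.4}$$

*Choice of $B$.* Expand each term separately, omit its power of $B$, and let $Z$ be the sum of the absolute values of all resulting coefficients. This number is independent of $B$ and polynomially bounded in the size of the register system. Let $B\ge100Z$ be a power of two.

The *weight* $W$ of a variable is the sum of the absolute values of the coefficients of the partial derivative of $\Phi$ in that variable, including the constant coefficient. We call the variables $v^{T_0}_\pi$ of register $0$ the *output variables*. Their weights are at least $B^{T_0+5}$, and no weight exceeds $B^{T_0+6}$.

**Definition 2.3.** *A point $(y,s)$ of the unit cube is an equilibrium if each variable equals $1$ when its partial derivative exceeds $B^{-6}W$, and equals $0$ when its partial derivative is below $-B^{-6}W$. Here $W$ is the weight of that variable.*

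**Theorem 2.4.** *Let $(y,s)$ be an equilibrium. Suppose that $s$ is binary or that the register system is unambiguous. Then $\zeta$ and the words $w_j=\zeta_jw^{T_j}$ are binary and solve the register system. If $\zeta_0=1$, the output variables are the indicators of the patterns matched by $w_0$.*

*Proof.* We repeatedly use the following rule.

> Suppose that a variable occurs only in terms of order at most $e+5$. If the terms of order at least $e$ contribute at least $B^e/10$ to its partial derivative, the variable equals $1$. If they contribute at most $-B^e/10$, it equals $0$.

Indeed, the other terms contribute at most $ZB^{e-1}\le B^e/100$ in absolute value, and $B^{-6}W\le ZB^{e-1}\le B^e/100$.

For $1\le t\le T$, the variables of a register occur in terms of the following orders.

| Variable | Orders |
|---|---|
| $v^t_\pi$ | $t+5,\ t+4,\ t+2$; also $t+1$ if $t<T$, and $t+3$ if $t=T$ |
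| $z^t$ | $t+4$; also $t+3$ if $t<T$ |
| a bit of $w^t$ | $t+5,\ t$; also $t+3$ if $t<T$, and orders below $t$ if $t=T$ |
| $\zeta_j$ | $T+3$, and orders at most $T+2$ |

*Step 1: occupied registers hold certificates.* We use induction on $j$, and assume that $\zeta_{<j}$ is binary. Call a word *valid* if it is binary and is accepted by $\Gamma_j(\zeta_{<j},\cdot)$. Call layer $t$ *full* if $z^t=1$, the word $w^t$ is valid, and $v^t$ is the indicator of the patterns matched by $(\zeta_{<j},w^t)$.

Let $t\ge1$, and call $\pi$ *positive* in layer $t$ if $v^t_\pi>0$. By the rule with $e=t+5$, a positive pattern satisfies $d^t_\pi<1/10$. Hence the positive patterns of a layer agree on shared bits, and each constraint has at most one positive pattern.

Suppose $z^t>0$. The rule with $e=t+4$ gives $\sum_\pi v^t_\pi>\kappa-3/5$. So every constraint has a pattern with $v^t_\pi>2/5$. The rule with $e=t+5$ now forces each bit of $w^t$ to take the value prescribed by the positive patterns. The bits of $\zeta_{<j}$ also take their prescribed values, since they are binary and $d^t_\pi<1/10$. Thus

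$$z^t>0\ \Longrightarrow\ w^t\text{ is valid, and the positive patterns are exactly the matched ones.}\tag{2.5}$$

If $z^t=1$, the rule with $e=t+4$ gives $v^t_\pi=1$ for every matched pattern. So $z^t=1$ implies that layer $t$ is full.

If $z^T=1$, then $\sum_\pi v^T_\pi=\kappa$, and (2.4) forces $\zeta_j=1$. If $z^T<1$, the rule for $z^T$ gives $\sum_\pi v^T_\pi<\kappa-2/5$. The bracket in (2.4) is then below $-3/20$, so $\zeta_j=0$. Therefore $\zeta_j$ is binary, and it equals $1$ exactly when the top layer is full. This completes the induction. It also proves the first line of (2.1) and the assertion about the output variables.

*Step 2: the gates are correct.* For a gate of the first task, either $\zeta_j=0$ and $d_g\ge1$, or both inputs are binary. Each later gate has binary inputs by induction. Hence $d_g=0$ or $d_g\ge1$, according to the value of the conjunction. The rule with $e=e_g+1$ gives this value to $y_g$. Apart from its own term in (2.2), $s_g$ occurs only in terms of order below $e_g$. So the rule with $e=e_g$ gives $s_g=y_g$.

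*Step 3: a valid proposal reaches the top.* Suppose that $\zeta_j=0$ although $C_j(\zeta,w)$ is valid. By Step 2, layer $0$ is full. By Step 1, layer $T$ is not. Let $t-1$ be the highest full layer, and put $\bar w=w^{t-1}$. For $t-1\le\tau\le T$ we have

$$z^\tau>0\ \Longrightarrow\ w^\tau=\bar w.\tag{2.6}$$

If $s$ is binary, this holds because $z^\tau=0$ for all $\tau\ge t$. If the system is unambiguous, it follows from (2.5).

We claim that $(\zeta_{<j},\bar w)$ matches every positive pattern in the layers $\tau\ge t-1$. For $\tau=t-1$ this is part of being full. For $\tau\ge t$ with $z^\tau>0$, it follows from (2.5) and (2.6). Let $z^\tau=0$, and let $\pi$ be a pattern that is not matched. Since $\zeta_j=0$, the terms of order at least $\tau+2$ contribute at most
$$B^{\tau+2}\big(z^{\tau-1}-\tfrac12-d^{\tau-1}_\pi\big)$$
to the derivative in $v^\tau_\pi$. By (2.6), either $z^{\tau-1}=0$ or $d^{\tau-1}_\pi\ge1$. The bracket is therefore at most $-1/2$, and $v^\tau_\pi=0$. This proves the claim.

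Now consider a bit of $w^t$. By the claim, no term of order at least $t$ pushes it away from its value in $\bar w$. The last term of (2.3) pushes it toward that value with magnitude at least $B^t$, because layer $t-1$ is full. The rule with $e=t$ gives $w^t=\bar w$.

For each matched pattern we now have $d^t_\pi=d^{t-1}_\pi=0$ and $z^{t-1}=1$. The rule with $e=t+2$ gives $v^t_\pi=1$. Hence $\sum_\pi v^t_\pi=\kappa$, and $z^t=1$. So layer $t$ is full, contrary to the choice of $t$. This proves the second line of (2.1). □

## 3. Complexity of the ERM formulation

For a deterministic matrix $M=I-A$, put

$$p(x,\omega)=Ax-q(\omega),\qquad H(x,\omega)=\min(x,Mx+q(\omega))=x-p(x,\omega)_+ .$$

The following notion lets us treat several kinds of stationary points together.

**Definition 3.1.** *A point $x\in R^n_+$ is weakly stationary if there are diagonal matrices $\Theta(\omega)$ with entries in $[0,1]$ such that $\Theta_{ii}(\omega)=1$ when $p_i(x,\omega)>0$, $\Theta_{ii}(\omega)=0$ when $p_i(x,\omega)<0$, and*

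$$V:=2E\big[(I-\Theta(\omega)A)^TH(x,\omega)\big]\ge0,\qquad x^TV=0.\tag{3.1}$$

Recall that $x$ is Clarke stationary if some $V\in\partial f(x)$ satisfies $V\ge0$ and $x^TV=0$. It is a stationary point associated with a smoothing function $\tilde f$ if the same conditions hold for some limit $V$ of $\nabla_x\tilde f(x^k,\mu_k)$ with $x^k\to x$ and $\mu_k\downarrow0$ [18, Definition 2.5]. A Chen–Mangasarian smoothing function [6] replaces each $(p_i)_+$ by $\int(p_i-\mu t)_+\varrho(t)\,dt$, where $\varrho$ is a probability density with a finite first absolute moment.

**Lemma 3.2.** *For an instance in $\mathcal C_\varepsilon$, local minimizers, Clarke stationary points and stationary points associated with a Chen–Mangasarian smoothing function are weakly stationary. Every weakly stationary point satisfies $\|x\|\le10\sqrt n$.*

*Proof.* Local minimizers are Clarke stationary. By the sum and chain rules [9, Section 2.3], every element of $\partial f(x)$ has the form of $V$ in (3.1). The gradient of the smoothing function has the same form, with the smoothed residual in place of $H$ and with $\Theta_{ii}=\int_{-\infty}^{p_i/\mu}\varrho$. Passing to a subsequence on which these matrices converge proves the first assertion.

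Since $p_+=\Theta p$, we have $H=(I-\Theta A)x+\Theta q$. The equation $x^TV=0$ and the Cauchy–Schwarz inequality give
$$\tfrac14\|x\|^2\le E\|(I-\Theta A)x\|^2\le E\|q\|^2\le25n.\qquad\square$$

### 3.1. Hinge systems

A *hinge system* consists of affine functions $a_k^Tu+b_k$, $k=1,\dots,K$, on $R^{n_0}$, with $0<\|a_k\|_\infty\le1$. We call $(\theta,\lambda,u)$ *balanced* if

$$\theta\in[0,1]^K,\qquad|\lambda-1|\le1/K,\qquad u=\lambda\sum_k\theta_ka_k,\tag{3.2}$$

and, for all $k$,

$$a_k^Tu+b_k>8\|a_k\|_\infty^2\Rightarrow\theta_k=1,\qquad a_k^Tu+b_k<-8\|a_k\|_\infty^2\Rightarrow\theta_k=0.\tag{3.3}$$

These are relaxed stationarity conditions for the function $\frac12\|u\|^2-\sum_k(a_k^Tu+b_k)_+$.

**Lemma 3.3.** *Let $\Phi$ be given by Construction 2.1, and let $n_0$ be the number of its $y$-variables. In time polynomial in $B$ and the size of $\Phi$, one can construct numbers $\rho_i>0$ and a hinge system on $R^{n_0}$ with dyadic coefficients such that:*

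(i) *$K\ge B^{12}$, and $|b_k|\le(2n_0K+9)\|a_k\|_\infty$ for all $k$;*

(ii) *$\rho_i\ge1/(3\sqrt B)$ for every output variable $y_i$;*

(iii) *for each balanced triple there is an equilibrium $(y,s)$ such that $s$ is a subvector of $\theta$ and $|u_i/\rho_i-y_i|\le1/8$ for all $i$.*

*Proof.* Put $Q=64B^6$. Multiplying $\Phi$ by a power of two does not change its equilibria. We may thus assume that the largest weight of a $y$-variable lies in $(1/(8Q),1/(4Q)]$. Write

$$\varphi_i(s)=\frac{\partial\Phi}{\partial y_i}=\alpha_i+\sum_jJ_{ij}s_j,\qquad\psi_j(y)=\frac{\partial\Phi}{\partial s_j}=\beta_j+\sum_iJ_{ij}y_i,$$

and let $W_i$ and $W'_j$ be the weights of $y_i$ and $s_j$. By construction, $J$ has no zero row or column.

Choose a power of two $\rho_i$ with $QW_i\le\rho_i^2<4QW_i$. Then $\rho_i\le1$. The weight of an output variable is at least $1/B$ times the largest weight, so for such a variable $\rho_i^2>1/(8B)$. This proves (ii).

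Let $\tilde y_i(u)=u_i/\rho_i+\alpha_i/\rho_i^2$. We take the affine functions

$$\psi_j(\tilde y(u))\quad\text{for all }j,\qquad\quad\frac{\rho_i^2}{Q^2}\Big(\tilde y_i(u)-\frac l{Q^2}\Big)\quad\text{for all }i\text{ and }l=1,\dots,Q^2.$$

Their gradients are $a_j=(J_{ij}/\rho_i)_i$ and $a_{il}=\rho_ie^i/Q^2$. These vectors are nonzero, and their entries have absolute value at most one. Also $K\ge Q^2\ge B^{12}$.

Given a balanced triple, set $s_j=\theta_j$ and $\sigma_i=Q^{-2}\sum_l\theta_{il}$. Let $y_i$ be the projection of $\tilde y_i$ onto $[0,1]$. By (3.3), $\theta_{il}=1$ for $l<Q^2\tilde y_i-8$, and $\theta_{il}=0$ for $l>Q^2\tilde y_i+8$. Hence $|\sigma_i-y_i|\le9/Q^2$. The equation in (3.2) gives
$$\tilde y_i=\lambda\sigma_i+\rho_i^{-2}\Big(\alpha_i+\lambda\sum_jJ_{ij}s_j\Big).$$
Since $|\lambda-1|\le Q^{-2}$ and $W_i/\rho_i^2\le1/Q$, we obtain

$$\Big|\tilde y_i-y_i-\frac{\varphi_i(s)}{\rho_i^2}\Big|\le\frac{11}{Q^2}.\tag{3.4}$$

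If $\varphi_i(s)>B^{-6}W_i=64W_i/Q$, then $\varphi_i(s)/\rho_i^2>16/Q^2$. So $\tilde y_i>y_i$, which means that $y_i=1$. In the same way, $\varphi_i(s)<-B^{-6}W_i$ gives $y_i=0$.

Inequality (3.4) also gives $|\tilde y_i-y_i|\le2/Q$. Hence $|u_i/\rho_i-y_i|\le3/Q\le1/8$, and
$$|\psi_j(\tilde y)-\psi_j(y)|\le\frac{2W'_j}Q,\qquad\|a_j\|_\infty^2\le\max_i\frac{J_{ij}^2}{QW_i}\le\frac{W'_j}Q.$$
So $\psi_j(y)>64W'_j/Q$ implies $s_j=1$ by (3.3), and $\psi_j(y)<-64W'_j/Q$ implies $s_j=0$. This proves (iii).

Finally, (3.2) implies $|a_k^Tu|\le2n_0K\|a_k\|_\infty$. If $|b_k|$ exceeds the bound in (i), replace $b_k$ by that bound with the same sign. This does not change which premise of (3.3) holds, so the balanced triples remain the same. □

### 3.2. Realization with one random entry

The coefficients of the hinge system range over exponentially many scales. We produce them from short numbers by Horner's rule.

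**Proposition 3.4.** *Fix $\varepsilon\in(0,1/2]$. From a hinge system with dyadic coefficients and $|b_k|\le(2n_0K+9)\|a_k\|_\infty$, one can construct in polynomial time an instance of (1.1), of dimension $n\ge K+n_0$, and an integer $D<200n^2/\varepsilon$ such that:*

(i) *$M$ is deterministic and unit lower triangular, with $\|M-I\|\le\varepsilon$. There are two equally likely scenarios, which differ in one entry of $q$. All entries belong to $D^{-2}\mathbb Z\cap[-5,5]$.*

(ii) *For every weakly stationary $x$ there is a balanced triple $(\theta,\lambda,u)$ with $u_i=D^2(x_i-1)$, $i=1,\dots,n_0$.*

(iii) *If $x$ is a local minimizer, this $\theta$ is binary.*

*Proof.* Choose powers of two $\nu_k\le1$ with $\|a_k\|_\infty\le\nu_k<2\|a_k\|_\infty$. Choose a polynomially bounded $\ell\ge1$ such that all $\nu_k$, all $b_k/\nu_k$ and all entries of $a_k/\nu_k$ are integer multiples of $2^{1-\ell}$. Put
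$$n=n_0+(K+1)(\ell+1).$$
Let $D$ be the least power of two with $D\ge100n^2/\varepsilon$, and let $\delta=n/D\le\varepsilon/(100n)$.

The coordinates are $x_1,\dots,x_{n_0}$ and $x_{k,l}$, where $0\le k\le K$ and $0\le l\le\ell$. Write $u_i=D^2(x_i-1)$, and define

$$L_k=\frac{a_k^Tu+b_k}{D^3\nu_k}\quad(1\le k\le K),\qquad L_0=\frac1D\sum_{k=1}^K\nu_kx_{k,0}.$$

For $k\ge1$, regard $L_k$ as an affine function of the variables $x_i-1$. All coefficients of $L_0,\dots,L_K$, including the constant ones, are multiples of $D^{-\ell-2}$ and have absolute value at most $1/D$. Expanding them in base $D$ gives
$$L_k=\sum_{l=0}^\ell D^{-l}L_{k,l},$$
where $L_{k,l}$ is an affine function of the same variables with coefficients in $D^{-2}\mathbb Z\cap[-1/D,1/D]$.

With the convention $x_{k,\ell+1}=1$, put $t_{k,l}=L_{k,l}+(x_{k,l+1}-1)/D$. Let $\omega=\pm4$ with equal probabilities. Define $p=Ax-q(\omega)$ by

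$$\begin{aligned}p_i&=1&&(1\le i\le n_0),\\ p_{k,l}&=1+t_{k,l}&&(0\le k\le K,\ 1\le l\le\ell),\\ p_{k,0}&=t_{k,0}&&(1\le k\le K),\\ p_{0,0}&=\omega-t_{0,0}.\end{aligned}\tag{3.5}$$

List $x_1,\dots,x_{n_0}$ first, then the groups $k=1,\dots,K$, and the group $k=0$ last. Within each group, let $l$ decrease. In this order $A$ is strictly lower triangular. Its entries have absolute value at most $1/D$, so its norm and its absolute row and column sums are at most $\delta$. Moreover $\|q(\omega)\|_\infty\le4+\delta$. This proves (i).

Let $x$ be weakly stationary, and put $X=\max(5,\|x\|_\infty)$. Each component $p_\iota$ in (3.5) differs by at most $\delta X$ from its leading constant $c_\iota\in\{1,0,\omega\}$. Hence $0\le(p_\iota)_+\le X$ and $|H_\iota|\le X$. It follows from (3.1) that

$$\big|\tfrac12V_\iota-x_\iota+E[(c_\iota)_+]\big|\le2\delta X.\tag{3.6}$$

If $x_\iota>0$, then $V_\iota=0$, and so $x_\iota\le2+2\delta X<X$. Therefore $X=5$, and $|t_{k,l}|\le5\delta$ for all $k,l$. In particular, the components in the first two lines of (3.5) are positive, and $p_{0,0}$ has the sign of $\omega$.

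By (3.6) and $V\ge0$, all coordinates other than $x_{1,0},\dots,x_{K,0}$ are at least $1-10\delta$. The corresponding components of $V$ therefore vanish. We solve these equations backward, noting that only $H_{0,0}$ depends on $\omega$.

The equation for $x_{0,0}$ gives $x_{0,0}=(4-t_{0,0})/2$. The $(0,0)$ component of $E[\Theta H]$ is thus $-\lambda$, where
$$\lambda=1-t_{0,0}/4,\qquad|\lambda-1|\le2\delta\le1/K.$$
The equations for $x_{0,1},\dots,x_{0,\ell}$ then give $H_{0,l}=\lambda D^{-l}$. For $k\ge1$, the expansion of $L_0$ yields
$$\tfrac12V_{k,0}=H_{k,0}-\lambda\nu_k/D.$$
Since $V_{k,0}\ge0$, we have $x_{k,0}\ge H_{k,0}>0$. Hence $x>0$, $V=0$ and $H_{k,0}=\lambda\nu_k/D$.

Let $\theta_k$ be the expectation of the diagonal entry of $\Theta$ with index $(k,0)$. The remaining equations give

$$H_{k,l}=\lambda\theta_k\nu_kD^{-l-1}\quad(k,l\ge1),\qquad x_i-1=H_i=\frac\lambda{D^2}\sum_{k=1}^K\theta_k(a_k)_i.$$

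This proves (3.2). For $l\ge1$ we have $x_{k,l}-1=H_{k,l}+t_{k,l}$. Substituting repeatedly gives $p_{k,0}=L_k+\sum_{l=1}^\ell D^{-l}H_{k,l}$ for $k\ge1$. That is,

$$D^3\nu_k\,p_{k,0}=a_k^Tu+b_k+\lambda\theta_k\nu_k^2\sum_{l=1}^\ell D^{2-2l}.$$

The last term lies between $0$ and $2\nu_k^2\le8\|a_k\|_\infty^2$. So the first premise of (3.3) implies $p_{k,0}>0$, and the second implies $p_{k,0}<0$. By Definition 3.1, (3.3) holds. This proves (ii).

Finally, let $x$ be a local minimizer. It is weakly stationary by the first part of the proof of Lemma 3.2. Suppose that $p_{k,0}=0$ for some $k\ge1$, and let $e$ be the unit vector of the coordinate $x_{k,1}$. Both $e$ and $-e$ are feasible directions, since $x>0$. The only summand of $f$ that is not differentiable at $x$ along this line is $H_{k,0}^2$. Hence
$$f'(x,e)+f'(x,-e)=-2H_{k,0}/D<0,$$
which is impossible at a local minimizer. Thus every $p_{k,0}$ is nonzero and $\theta$ is binary. □

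### 3.3. Local minimizers and stationary points

The upper bound on the complexity rests on the optimality test of Zhang and Chen.

**Lemma 3.5.** *For finite $\Omega$, rational probabilities and arbitrary rational $M(\omega)$ and $q(\omega)$, finding an exact local minimizer of (1.1) reduces to a problem in PLS.*

*Proof.* Let $F=M(\omega)x+q(\omega)$. For $x\ge0$,
$$\min(x_i,F_i)^2=\min\big\{F_i^2,\ x_i^2+(-F_i)_+^2\big\}.$$
A choice $\sigma$ of one of the two expressions for each pair $(i,\omega)$ defines a convex function $f_\sigma\ge f$ on $R^n_+$. Minimizing $f_\sigma$ over $R^n_+$ is a convex quadratic program that is bounded below. A fixed polynomial time algorithm [15] computes a minimizer $x(\sigma)$ and the optimal value $c(\sigma)$.

If $x(\sigma)$ is not a local minimizer of $f$, then [18, Corollary 3.9] gives a feasible direction $d=\pm e^i$ with $f'(x(\sigma),d)<0$. By comparing affine functions of $t$, we find a choice $\sigma'$ with $f_{\sigma'}=f$ at $x(\sigma)+td$ for all small $t>0$. Then
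$$c(\sigma')<f(x(\sigma))\le c(\sigma).$$
Declare $\sigma'$ to be the only neighbor of $\sigma$ in this case, and give $\sigma$ no neighbor otherwise. The values $c(\sigma)$ have polynomial bit length, so scaling and rounding turn them into integers in the same order. This is a PLS problem, and $x(\sigma)$ is a local minimizer of $f$ for each of its local optima $\sigma$. □

**Theorem 3.6.** *Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$. Each of the following problems is PLS-complete.*

(i) *Given an instance in $\mathcal C_\varepsilon$ whose scenarios differ in one entry of $q$, find a point within distance $n^{-5}$ of a local minimizer of (1.1).*

(ii) *Given an instance in $\mathcal C_\varepsilon$, find a point within distance $n^{1/2-\gamma}$ of a local minimizer of (1.1).*

(iii) *Given any instance with finite $\Omega$ and rational data, find an exact local minimizer of (1.1).*

*Proof.* By Lemma 3.5, all three problems reduce to FLIP. Since (i) reduces to (iii), it remains to reduce FLIP to (i) and (ii).

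Given an instance of FLIP, form the register system of Lemma 2.2. Apply Construction 2.1, taking for $B$ the least power of two with $B\ge100Z/\varepsilon$. Then apply Lemma 3.3 and Proposition 3.4. Since $B$ and all orders are polynomially bounded, this takes polynomial time. From $n\ge B^{12}$ and $B\ge100/\varepsilon$ we get

$$12\sqrt B\,D^2\le5\cdot10^5\,\varepsilon^{-2}\sqrt B\,n^4\le n^5.\tag{3.7}$$

In particular, the instance belongs to $\mathcal C_\varepsilon$.

Let $x$ be a local minimizer and let $\|\hat x-x\|\le n^{-5}$. Proposition 3.4 gives a balanced triple with binary $\theta$. Lemma 3.3 gives an equilibrium with binary $s$. By Theorem 2.4 and Lemma 2.2, the output variables are binary and indicate the patterns matched by a word $w_0$ which contains an answer to the FLIP instance. For each output variable $y_i$, (3.7) gives
$$\Big|\frac{D^2(\hat x_i-1)}{\rho_i}-y_i\Big|\le\frac18+3\sqrt B\,D^2n^{-5}\le\frac38 .$$
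Rounding recovers the output variables from $\hat x$. Every bit of $w_0$ occurs in a constraint, so they determine $w_0$. This proves (i).

For (ii), take the block diagonal sum of $r=n^{\lceil6/\gamma\rceil}$ copies of this instance, with the same $\omega$ in all copies. The new instance belongs to $\mathcal C_\varepsilon$ and has dimension $rn$. Its objective is separable over the blocks, so each block of a local minimizer is a local minimizer of the original instance. If a point is within distance $(rn)^{1/2-\gamma}$ of a local minimizer, then the error in some block is at most
$$(rn)^{1/2-\gamma}r^{-1/2}\le n^{1/2}r^{-\gamma}\le n^{-5}.$$
We decode every block and return a word that passes the check for FLIP. □

**Theorem 3.7.** *Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$. In problems (i) and (ii) of Theorem 3.6, replace "local minimizer" by "weakly stationary point". Then SVL reduces in polynomial time to each of the resulting problems. The same holds for Clarke stationary points and for stationary points associated with any Chen–Mangasarian smoothing function.*

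*Proof.* Apply the same construction to the register system of an SVL instance. By Proposition 3.4(ii) and Lemma 3.3, each weakly stationary point gives an equilibrium. Now $s$ need not be binary, but the system is unambiguous, so Theorem 2.4 still applies. The decoding is unchanged. For a block diagonal instance, (3.1) holds in each block separately, so the argument with copies also applies. The last assertion follows from Lemma 3.2. □

**Remark 3.1.** By Lemma 3.2, the origin is within distance $10\sqrt n$ of every weakly stationary point of an instance in $\mathcal C_\varepsilon$. Thus the exponent $1/2$ in both theorems is sharp.

## 4. Consequences

### 4.1. The SPG method

The decoding above can be applied to every iterate of an algorithm, and its result can be checked. Theorems 3.6 and 3.7 therefore do not depend on a stopping rule.

**Corollary 4.1.** *Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$. Consider a polynomial time algorithm which produces a list of points for each instance in $\mathcal C_\varepsilon$.*

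(i) *If the list always contains a point within distance $n^{1/2-\gamma}$ of a local minimizer, then every problem in PLS is solvable in polynomial time.*

(ii) *If the list always contains a point within that distance of a stationary point associated with a Chen–Mangasarian smoothing function, then SVL is solvable in polynomial time.*

By [18, Theorem 2.6], part (ii) covers the accumulation points of the SPG method with the smoothing functions of [18, Section 3.2]. If SVL is hard, no polynomial time choice of starting point, step sizes or smoothing parameters brings the method near these points in polynomial time on all of $\mathcal C_\varepsilon$.

**Remark 4.1.** A small stationarity residual, in contrast, is easy to obtain. On $\mathcal C_\varepsilon$, the gradients of the functions $f_\sigma$ in Lemma 3.5 are Lipschitz continuous with constant $8$. Start from $x^0=0$ and put $x^{k+1}=(x^k-V^k/8)_+$, where $V^k=\nabla f_\sigma(x^k)$ for some $\sigma$ with $f_\sigma(x^k)=f(x^k)$. The descent lemma gives $f(x^{k+1})\le f(x^k)-4\|x^{k+1}-x^k\|^2$. Since $f(0)\le25n$ and $\|\min(x^k,V^k)\|\le8\|x^{k+1}-x^k\|$, we have
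$$\min_{0\le k<N}\|\min(x^k,V^k)\|\le20\sqrt{n/N}.$$
At points of differentiability this is the residual reported in [18, Section 4.1]. Hence, if SVL is hard, no inverse polynomial bound on this residual guarantees on $\mathcal C_\varepsilon$ that a stationary point lies within distance $n^{1/2-\gamma}$.

### 4.2. Concave quadratic programs

The intermediate step of the reduction also applies to concave minimization on a box, which we state in maximization form.

**Corollary 4.2.** *Given nonzero rational vectors $a_k$ and rational numbers $b_k$, it is PLS-complete to find a local maximizer of the convex function*
$$\frac12\Big\|\sum_{k=1}^K\theta_ka_k\Big\|^2+\sum_{k=1}^Kb_k\theta_k\qquad\text{on }[0,1]^K.$$

*Proof.* The function is strictly convex in each coordinate, so every local maximizer is binary. Its first order conditions give (3.2) and (3.3) with $\lambda=1$. Hardness follows from Lemma 3.3, Theorem 2.4 and Lemma 2.2.

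Conversely, consider a vertex whose value is not increased by changing one coordinate. By strict convexity along the edges, the derivative along each edge leaving this vertex is negative. The vertex is therefore a local maximizer, and finding such a vertex is a problem in PLS. □

## 5. Final remark

For the ERM formulation with the "min" function and finitely many scenarios, local optimality can be tested with at most $2n$ directional derivatives, but reaching a local minimizer is as hard as any polynomial local search problem. Strong monotonicity, good conditioning and short data do not remove this difficulty, and one random entry is enough to create it.

These are worst case results, and the reductions increase the dimension by a polynomial of high degree. They do not conflict with the good performance of the SPG method on the random problems in [18]. We have not treated other NCP functions. For stationary points we have proved hardness relative to the promise problem SVL only, and we do not know whether that problem is CLS-hard on $\mathcal C_\varepsilon$.

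## References

[1] T. Abbot, D. Kane and P. Valiant, *On algorithms for Nash equilibria*, manuscript, 2004.

[2] R. P. Agdeppa, N. Yamashita and M. Fukushima, *Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem*, Pac. J. Optim., 6 (2010), pp. 3–19.

[3] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[4] N. Bitansky, O. Paneth and A. Rosen, *On the cryptographic hardness of finding a Nash equilibrium*, in Proc. 56th IEEE FOCS, 2015, pp. 1480–1498.

[5] J. V. Burke, X. Chen and H. Sun, *The subdifferential of measurable composite max integrands and smoothing approximation*, Math. Program., 181 (2020), pp. 229–264.

[6] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

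[7] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res., 30 (2005), pp. 1022–1038.

[8] X. Chen, C. Zhang and M. Fukushima, *Robust solution of monotone stochastic linear complementarity problems*, Math. Program., 117 (2009), pp. 51–80.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[10] H. Fang, X. Chen and M. Fukushima, *Stochastic $R_0$ matrix linear complementarity problems*, SIAM J. Optim., 18 (2007), pp. 482–506.

[11] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. 56th ACM STOC, 2024.

[12] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, *How easy is local search?*, J. Comput. System Sci., 37 (1988), pp. 79–100.

[13] A. Kontogiannis, I. Panageas and V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization*, arXiv:2604.02285, 2026.

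[14] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 23 (2022); arXiv:2104.06763.

[15] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[16] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20 (1991), pp. 56–87.

[17] A. Skopalik and B. Vöcking, *Inapproximability of pure Nash equilibria*, in Proc. 40th ACM STOC, 2008, pp. 355–364.

[18] C. Zhang and X. Chen, *Smoothing projected gradient method and its application to stochastic linear complementarity problems*, SIAM J. Optim., 20 (2009), pp. 627–649.
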